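\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\HOM}{S_{\rm HOM}}

\begin{document}

\title[The Initialization Threshold of Randomized Greedy]{The Initialization Threshold of Randomized Greedy\\ for Sparse Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lovig, Sheehan, Tsirkas and Zadik designed local-search methods that reach the conjectured computational threshold of $k$-sparse, order-$r$ tensor PCA. For the simplest method, randomized greedy on their regularized Hamiltonian, they predicted that a start $S_0$ leads to the signal $\theta$ if and only if $\lambda=\tilde\Omega(\sqrt k/\cos(S_0,\theta)^{r-1})$. We show that on the cube $\{-1,0,1\}^n$ this is wrong by polynomial factors. If $S_0$ has overlap $\ell$ with $\theta$ and their supports share $u$ coordinates, the threshold is
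\[
\tilde\Theta\Big(\min\Big\{k^{r/2},\ \frac{\ell}{u}\cdot\frac{\sqrt k}{\cos(S_0,\theta)^{r-1}}\Big\}\Big).
\]
We prove this for $k=n^{\Omega(1)}$, a regularization parameter equal to a large enough power of $\log n$, and noise-independent or homotopy starts with $\|S_0\|_0\ge k/2$ and $\ell\ge\sqrt u$. Below the threshold the algorithm is absorbed at the zero vector, so the lower bound holds for unlimited time. It follows that for odd $r$ the homotopy start already reaches the computational threshold, with no second stage and no random acceptance thresholds. Under the Rademacher prior, every data-independent start needs $\lambda=\tilde\Omega(\min\{k^{r/2},n^{(r-1)/2}\})$. On the cube $\{0,1\}^n$ the prediction is correct for noise-independent starts once it is capped at $k^{r/2}$. Our main tool shows that the coordinates which the regularizer is about to delete supply nearly independent noise to all the others.
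\end{abstract}

\maketitle

\section{Introduction}

Local search is among the most common ways to fit a high-dimensional model, and among the hardest to analyze. Every step looks at the same data, so the noise that decides a move is correlated with the current state. Guarantees are therefore often proved for a modified algorithm, with several stages or with injected noise. They leave open whether the modifications are needed, and they rarely come with a matching lower bound. In this work we study these two questions for the unmodified randomized greedy algorithm in sparse tensor PCA.

\subsection{Sparse Tensor PCA: definition and a predicted threshold}

\textbf{Model.} Fix $r\ge2$. For a signal $\theta\in\{-1,0,1\}^n$ with $k$ nonzero entries we observe
\[
Y=\frac{\lambda}{k^{r/2}}\,\theta^{\otimes r}+W,
\]
where $W$ has i.i.d.\ standard Gaussian entries. The \emph{Rademacher prior} is the uniform law on such $\theta$, and the \emph{binary prior} is its restriction to $\{0,1\}^n$. Under the Rademacher prior, polynomial-time recovery is conjectured to require $\lambda$ of order $\lambda_{\rm ALG}=\min\{k^{r/2},n^{r/4}\}$, up to logarithms \cite{LZ22}.

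\textbf{Local methods.} For the binary prior, low-temperature Markov chains on $k$-sparse vectors miss the computational threshold by a polynomial factor \cite{CSZ24}. Lovig, Sheehan, Tsirkas and Zadik \cite{LSTZ25} avoid this by searching the whole binary cube $\{0,1\}^n$ or trinary cube $\{-1,0,1\}^n$. When $k\ge\sqrt n$ they use the Hamiltonian
\begin{equation}\label{eq:H}
H(\sigma)=\ip{Y}{\sigma^{\otimes r}}-\gamma\|\sigma\|_0^{\beta},\qquad \beta=\frac{r+1}{2}.
\end{equation}
For the Rademacher prior and odd $r$, their method starts from the homotopy initialization of \cite{ADGM17},
\[
(\HOM)_i=\operatorname{sign}\sum_{j_1,\dots,j_{(r-1)/2}}Y_{i,j_1,j_1,\dots,j_{(r-1)/2},j_{(r-1)/2}} .
\]
It runs a stage of sign flips and then a stage on the trinary cube. Both stages compare the gain of each move with a random threshold.

\textbf{The prediction.} The basic algorithm behind these methods is \emph{randomized greedy}: propose a uniformly random neighbor at Hamming distance one, and move there if $H$ increases. In \cite[Section 3.4]{LSTZ25} it is predicted that, on either cube, randomized greedy started at $S_0$ finds $\theta$ in polynomial time if and only if
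\begin{equation}\label{eq:rule}
\lambda=\tilde\Omega\Big(\frac{\sqrt k}{\cos(S_0,\theta)^{r-1}}\Big).
\end{equation}
By this rule, randomized greedy misses $\lambda_{\rm ALG}$ even from $\HOM$. Simulations pointing the same way are offered as motivation for the two-stage method \cite[Section 3.3]{LSTZ25}.

\subsection{Main Contribution}

We replace \eqref{eq:rule} by a different formula and prove it in both directions. In this overview $k=n^{\Omega(1)}$, $\gamma$ is a large enough power of $\log n$, and logarithmic factors are ignored. The start is either independent of $W$ or equal to $\HOM$.

\textbf{The trinary cube: the cosine does not determine the threshold.} Three numbers matter:
\begin{equation}\label{eq:mul}
m=\|S_0\|_0,\qquad u=|\supp S_0\cap\supp\theta|,\qquad \ell=\ip{S_0}{\theta}.
\end{equation}
For $m\ge k/2$ and $\ell\ge\sqrt u$, the threshold is \eqref{eq:rule} multiplied by $\ell/u$ and capped at $k^{r/2}$ (Theorems \ref{thm:lower} and \ref{thm:upper}). The factor $\ell/u$ can be as small as $k^{-1/2}$.

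The reason is a race between two kinds of moves. The rule \eqref{eq:rule} asks that the signal protect a correct coordinate from deletion. When it fails, the regularizer deletes a constant fraction of the support in every sweep. But sign flips are not penalized. A small bias in the flips of the $u$ shared coordinates can amplify the overlap in a vanishing fraction of a sweep, before the deletions matter.

\textbf{How far randomized greedy goes.} For odd $r$, randomized greedy from $\HOM$ succeeds at $\lambda_{\rm ALG}$ in $O(n\log n)$ proposals. In the other direction, under the Rademacher prior every data-independent start fails below $\min\{k^{r/2},n^{(r-1)/2}\}$, and a uniformly random start attains this value (Corollary \ref{cor:starts}). So for even $r\ge4$ and $k\ge n^{1/2+\Omega(1)}$, the initialization sought in \cite[Remark 1.1]{LSTZ25} must depend on the data if it is to serve this algorithm.

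\textbf{The binary cube.} Here there are no sign flips, and \eqref{eq:rule} is correct once it is capped at $k^{r/2}$ (Theorem \ref{thm:binary}). This case is much easier.

\subsection{Further Comparison with Previous Work}

For $m=n$ and $u=k$, our condition for amplification reads $\lambda\cos(S_0,\theta)^{r-2}\gg\sqrt n$. This is the familiar condition for power iteration in dense tensor PCA \cite{MR14,HHYC22}. The scale $n^{(r-1)/2}$ also appears for Langevin dynamics \cite{BGJ20}. The picture of the overlap as a biased random walk is taken from the analysis of the sign-flip stage in \cite[Section 8]{LSTZ25}. Our task is to justify that picture, and its converse, when nothing is added to the algorithm to refresh the noise. Lemma \ref{lem:land} adapts the landscape argument of \cite[Section 6]{LSTZ25} and the energy-drift argument of \cite{CSZ24}. We use no result of those papers as a black box.

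The closest recent work is by Das and Schramm \cite{DS26a,DS26b}. They reach the algorithmic threshold of dense tensor PCA with two-phase methods whose second phase is Glauber or Langevin dynamics from a warm start. Their analysis, like ours, combines Gaussian conditioning, sign symmetry and a change of measure. Randomized greedy has no thermal noise, so we have to find the randomness for the change of measure inside $W$, and we have to do so for order $\log n$ sweeps. Gaussian conditioning for iterative algorithms goes back to \cite{Bol14}, and truncated likelihood ratios for adaptive queries are used in \cite{SER18}. Failure of a local search is proved by comparison with the unplanted model in \cite{GJX23}.

\subsection{Notation}

Fix $r\ge2$, $\alpha>0$ and $D\ge r$. Throughout, $n$ is large, $n^\alpha\le k\le n$ and $0<\lambda\le n^D$. We write $\Lambda=\log n$ and $\mu=\lambda/k^{r/2}$. An event holds \emph{w.h.p.} if it fails with probability $O(n^{-D})$. Constants $c,C>0$ depend only on $r$ and $D$ and may change from line to line. The constant $K=K(r,D)$ is large and is chosen last. The notation $\tilde\Omega,\tilde\Theta$ hides powers of $\log n$. Tensor norms are Frobenius norms, and we set $\cos(0,\theta)=0$.

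\section{Main Results}

A move is a \emph{flip} ($\pm1\to\mp1$), a \emph{deletion} ($\pm1\to0$) or an \emph{insertion} ($0\to\pm1$). We say that randomized greedy \emph{recovers} $\theta$ if it is absorbed at $\theta$ within $O(n\log n)$ proposals. For even $r$, absorption at $-\theta$ also counts. The signal is arbitrary unless a prior is named.

\subsection{Trinary cube, all tensor powers}

A start is \emph{admissible} if it is independent of $W$, or if $r$ is odd and it equals $\HOM$. With the notation \eqref{eq:mul} and $\bar\ell=\max\{|\ell|,\sqrt u\}$, define
\begin{equation}\label{eq:star}
\lambda^*=k^{r/2}\min\Big\{\gamma,\ m^{\frac{r-1}{2}}\max\Big(\frac{\gamma}{u^{r-1}},\frac{1}{u\,\bar\ell^{\,r-2}}\Big)\Big\},
\end{equation}
and $\lambda^*=\gamma k^{r/2}$ if $u=0$. For polylogarithmic $\gamma$ and $\ell\ge\sqrt u$ this is the formula in the abstract. When the start is random, the next two theorems mean that w.h.p.\ their hypotheses imply their conclusions.

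\begin{thm}\label{thm:lower}
Let the start be admissible and let $\gamma\ge\Lambda^K$. If $\lambda\le\lambda^*/\Lambda^K$, then w.h.p.\ randomized greedy on the trinary cube accepts every proposed deletion and no proposed insertion. In particular it is absorbed at the zero vector.
\end{thm}

\begin{thm}\label{thm:upper}
Let the start be admissible, with $m\ge k/2$ and $\ell\ge\sqrt u/\Lambda$. Suppose that $\lambda\ge\Lambda^K\lambda^*$ and that one of the following holds:
\begin{enumerate}
\item[(a)] $\gamma\ge\Lambda^K$;
\item[(b)] $\gamma\ge K\sqrt\Lambda$ and $\lambda\ge\Lambda^K\gamma\,k^{r/2}m^{\beta}/u^r$.
\end{enumerate}
Then w.h.p.\ randomized greedy on the trinary cube recovers $\theta$. If $\gamma\ge K\sqrt\Lambda$ and $\lambda\ge K\gamma k^{r/2}$, the same conclusion holds with no assumption on the start.
\end{thm}

For even $r$ we may replace $\theta$ by $-\theta$, so only $|\ell|$ matters.

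\subsection{Homotopy, random and data-independent starts}

\begin{cor}\label{cor:starts}
Let $\Lambda^K\le\gamma\le\Lambda^{O(1)}$. Read ``above'' and ``below'' as ``by a large enough power of $\log n$''. Randomized greedy on the trinary cube behaves as follows.
\begin{enumerate}
\item[(i)] Let $r$ be odd and $S_0=\HOM$. W.h.p.\ it recovers $\theta$ above $\lambda_{\rm ALG}$ and is absorbed at zero below $\lambda_{\rm ALG}$.
\item[(ii)] Let $\theta$ follow the Rademacher prior and let $S_0$ be independent of $(\theta,W)$. W.h.p.\ it is absorbed at zero below $\min\{k^{r/2},n^{(r-1)/2}\}$.
\item[(iii)] Let $S_0$ be uniform on the cube. Above $\min\{k^{r/2},n^{(r-1)/2}\}$ it recovers $\theta$ with probability $1-o(1)$ if $r$ is even, and at least $1/2-o(1)$ if $r$ is odd.
\end{enumerate}
The recovery claims extend to all $K\sqrt\Lambda\le\gamma\le\Lambda^{O(1)}$, provided $k\ge n^{1/2+1/r}$ in (i) and $r\ge3$ in (iii).
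\end{cor}

\begin{remark}
For $r=3$ and $k=n^{0.8}$, the thresholds are $n^{0.75}$ from $\HOM$ and $n$ from a uniform start. The predictions in \cite{LSTZ25} are $n^{0.9}$ and $n^{1.4}$. (The first uses the cosine $n^{-1/4}$. If the cosine of $\HOM$ is allowed to grow with $\lambda$, then \eqref{eq:rule} gives $n^{0.8}$, which is still too large.) At the simulated size $n=150$ these ratios are smaller than $\log^2n$.

The last sentence of the corollary shows that \eqref{eq:rule} fails also for the simulated value $\gamma=\log n$. Our trinary lower bound needs a larger power of $\log n$, and we do not prove it for $\gamma=\log n$.
\end{remark}

\subsection{Binary cube, all tensor powers}

\begin{thm}\label{thm:binary}
Let $\theta,S_0\in\{0,1\}^n$ with $S_0$ independent of $W$. Let $\gamma\ge K\sqrt\Lambda$ and $\lambda_0=\sqrt k/\cos(S_0,\theta)^{r-1}$. W.h.p., randomized greedy on the binary cube recovers $\theta$ if $\lambda\ge K\gamma\min\{k^{r/2},\lambda_0\}$, and is absorbed at zero if $\lambda\le K^{-1}\gamma\min\{k^{r/2}\Lambda^{-(r-1)/2},\lambda_0\}$.
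\end{thm}

For the all-ones start $\lambda_0=n^{(r-1)/2}/k^{r/2-1}$. So neither the peeling stage nor the norm constraint of \cite{LSTZ25} is needed from that start, as the simulations in \cite[Section 3.2]{LSTZ25} suggested.

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:upper}}

\subsection{Two constrained processes}\label{sec:proc}

We work in continuous time. Each coordinate has two independent rate-one Poisson clocks, a \emph{flip clock} and a \emph{delete clock}. At a nonzero coordinate they propose the flip and the deletion. At a zero coordinate they propose the two insertions. Each neighbor is then proposed at rate one, and time $O(\Lambda)$ corresponds w.h.p.\ to $O(n\log n)$ proposals. Let $\tau_i$ be the time of the first delete ring of $i$.

Let $U=\supp S_0\cap\supp\theta$. For a process $S_t$ write $m_t=\|S_t\|_0$, $u_t=|U\cap\supp S_t|$ and $\ell_t=\ip{S_t}{\theta}$. Put
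\[
M_t=me^{-t},\qquad t_*=\Lambda^{-6r-12},\qquad \eta(x)=\frac{\mu x^{r-1}}{m^{(r-1)/2}} .
\]
Up to constants, $\eta(x)$ is the signal-to-noise ratio of one move at overlap $x$. By \eqref{eq:star}, for $u\ge1$,
\begin{equation}\label{eq:ratio}
\frac{\lambda}{\lambda^*}=\max\Big\{\frac\mu\gamma,\ \min\Big(\frac{\eta(u)}{\gamma},\frac{u\,\eta(\bar\ell)}{\bar\ell}\Big)\Big\}.
\end{equation}
The gain of a move is the sum of a signal part, a noise part and a penalty part. For a deletion or an insertion, the penalty part has size between $c\gamma(m_t+1)^{\beta-1}$ and $C\gamma(m_t+1)^{\beta-1}$.

A \emph{constrained process} has a set of \emph{passive} coordinates, at which deletions are always accepted and insertions are always rejected. All other decisions, including flips of passive coordinates, are greedy. The remaining coordinates are \emph{active}. We use two constrained processes, each with a horizon $T$.
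\begin{itemize}
\item In the \emph{erosion process} all coordinates are passive, and $T=\log(m/\Lambda^{6r+5})$. Statements involving this horizon assume $T\ge1$.
\item The \emph{mixed process} is used when $m\ge k/2$ and $0\le\ell\le m/2$. Here $T=\max\{1,\log(m/k)\}$. A coordinate $j$ is passive if $\theta_j=0$, or if $S_0(j)=-\theta_j\ne0$ and its only ring in $[0,T+1]$ is one delete ring.
\end{itemize}

\subsection{Key Lemmas}

These four lemmas are proved in Section \ref{sec:key}.

\begin{lem}[``Positive energy is enough'']\label{lem:land}
Let $\gamma\ge K\sqrt\Lambda$. On either cube, w.h.p.\ $W$ has the following property. From every $\sigma$ with $H(\sigma)>0$, randomized greedy recovers $\theta$ w.h.p. If $\mu\ge K\gamma$, it does so from every $\sigma$.
\end{lem}

\begin{lem}[``The noise stays small'']\label{lem:noise}
For either constrained process from an admissible start, w.h.p.\ the noise part of every move from every $S_t$, $t\le T$, is at most $\Lambda^{3r+5}(m_t+1)^{\beta-1}$ in absolute value. If $m\ge k/2$ and $t\le t_*$, the factor $\Lambda^{3r+5}$ can be replaced by $C\sqrt\Lambda$.
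\end{lem}

\begin{lem}[``A weak bias is not amplified'']\label{lem:weak}
Let the start be admissible, with $u\ge1$ and $u\eta(\bar\ell)\le\Lambda^{-K}\bar\ell$. Then w.h.p.\ the erosion process has $|\ell_t|\le\Lambda^{3r+5}\bar\ell\sqrt{u_t/u}$ for all $t\le T$ with $ue^{-t}\ge\Lambda$.
\end{lem}

\begin{lem}[``A strong bias is amplified quickly'']\label{lem:strong}
Fix a constant $C_1$ and define $L$ by $\eta(L)=C_1\sqrt\Lambda$. Let the start be admissible, with $m\ge k/2$, $u\ge\sqrt m$, $\sqrt u/\Lambda\le\ell<L\le u$ and $u\eta(\ell)\ge\Lambda^{K/2}\ell$. Then w.h.p.\ the erosion process reaches $\ell_t\ge L$ by time $t_*/2$, and $\ell_t\ge\ell/2$ until then.
\end{l'em>

\subsection{Proof of Theorem \ref{thm:lower}}

We show that along the erosion process, the penalty part of every deletion and insertion exceeds the other two parts together. By induction over the rings, randomized greedy then equals the erosion process, which is the claim. By \eqref{eq:ratio}, $\mu\le\gamma\Lambda^{-K}$.

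First consider states with $m_t\le3\Lambda^{6r+5}$. W.h.p.\ all entries of $W$ are $O(\sqrt\Lambda)$. The signal and noise parts are then at most $C(\mu+\sqrt\Lambda)(m_t+1)^{r-1}=o(\gamma)$. W.h.p.\ this covers all $t\ge T$, and it covers all $t$ if $T<1$.

Now let $t\le T$. By Chernoff's bound, w.h.p.\ $m_t\asymp M_t$ and $u_t\le2ue^{-t}+C\Lambda$ for all such $t$. Lemma \ref{lem:noise} bounds the noise part. The signal part, divided by $M_t^{\beta-1}$, is at most $r\mu\big((|\ell_t|+1)/\sqrt{M_t}\big)^{r-1}$. We check that this is $o(\gamma)$.

If $ue^{-t}<\Lambda$, then $|\ell_t|\le C\Lambda$, and $\mu\le\gamma\Lambda^{-K}$ suffices. Otherwise $u_t\le Cue^{-t}$, and \eqref{eq:ratio} leaves two cases. If $\eta(u)\le\gamma\Lambda^{-K}$, then $|\ell_t|\le u_t$ gives the bound $C\eta(u)$. If $u\eta(\bar\ell)\le\Lambda^{-K}\bar\ell$, then Lemma \ref{lem:weak} gives the bound $C\Lambda^{(3r+5)(r-1)}\eta(\bar\ell)\le1$, because $\bar\ell\le u$. \qed

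\subsection{Proof of Theorem \ref{thm:upper}}

Lemma \ref{lem:land} gives the last sentence of the theorem, so assume $\mu<K\gamma$. Then \eqref{eq:ratio} gives
\[
\eta(u)\ge\Lambda^K\gamma,\qquad u\eta(\ell)\ge\Lambda^{K-r}\ell,\qquad u\ge\sqrt m .
\]
In particular $\ell\ge n^{\Omega(1)}$. By Lemma \ref{lem:land} it suffices to reach $H>0$ in time $O(\Lambda)$. A union bound over the at most $(2n)^s$ vectors of sparsity $s$ shows that w.h.p.
\begin{equation}\label{eq:Wsmall}
|\ip{W}{\sigma^{\otimes r}}|\le C\sqrt\Lambda\,\|\sigma\|_0^{\beta}\le\tfrac1{10}\gamma\|\sigma\|_0^\beta\quad\text{for all }\sigma .
\end{equation}
So it suffices to reach $\mu\ell_t^r>2\gamma m_t^\beta$. This holds at time zero if $\ell>m/2$, so assume $\ell\le m/2$.

As long as $\ell_t\ge0$, Lemma \ref{lem:noise} shows that every forced decision of the mixed process is the greedy one. This is valid up to time $t_*$ under (b), and up to time $T$ under (a). The three steps below keep $\ell_t\ge0$. So randomized greedy equals the mixed process during those steps, and it inherits the noise bounds. It also has $m_t\le m+k\le3m$.

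\textbf{Step 1. The signal overtakes the noise.} Choose $C_1$ so that for $t\le t_*$ and $\ell_t\ge L/2$, the signal part of any move on $\supp\theta$ exceeds the noise bound of Lemma \ref{lem:noise}. Note that $L\le u$. If $\ell\ge L$, put $t_0=0$. Otherwise let $t_0\le t_*/2$ be the hitting time in Lemma \ref{lem:strong}. Before $t_0$, the signal and noise parts along the erosion process are $O(\sqrt\Lambda\,m^{\beta-1})$, so the penalty dominates. Hence randomized greedy equals the erosion process until $t_0$.

\textbf{Step 2. The signal overtakes the penalty.} We find $t_1\in\{0,t_*\}$ with $\ell_{t_1}\ge ut_*/5$. If $\ell>u/10$, take $t_1=0$. Otherwise at least $0.45u$ coordinates of $U$ start with the wrong sign.

While $t_0\le t\le t_*$ and $\ell_t\ge L/2$, the only accepted moves that lower the overlap are deletions of correct coordinates. Coordinates of $\supp\theta\setminus U$ are zero at time $t_0$ and never become wrong. The first ring of an initially wrong coordinate raises the overlap, by $2$ for a flip and by $1$ for a deletion. Therefore
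\[
\ell_t-\ell_{t_0}\ge2\,\#\{\text{first rings of initially wrong coordinates}\}-\#\{\text{delete rings in }U\},
\]
both counted in $(t_0,t]$. The first rings occur at rate at least $(0.9-o(1))u$ and the delete rings at rate $u$. By Chernoff's bound, w.h.p.\ the right side is at least $u(t-t_0)/2-C\Lambda$, simultaneously for all intervals. Since $\ell_{t_0}\ge\max\{L,n^{\Omega(1)}\}$, the overlap stays above $L/2$, and $t_1=t_*$ works.

Under (b) we have $\mu u^r\ge\Lambda^K\gamma m^\beta$. So $\mu\ell_{t_1}^r>2\gamma(3m)^\beta$ and we are done.

\textbf{Step 3. The wrong support is erased.} Assume (a). We have $\eta(ut_*/5)\ge\Lambda\gamma$. So from $t_1$ to $T$, a move on $\supp\theta$ is accepted exactly when it raises the overlap. If $\ell_{t_1}\le k/2$, then at least $k/4$ coordinates of $\supp\theta$ are incorrect at time $t_1$. W.h.p.\ both clocks of at least a third of them ring in $(t_1,1]$, and each of these raises the overlap. So in all cases $\ell_T\ge k/12$.

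W.h.p.\ also $m_T\le k+2M_T\le Ck$. Finally $\mu k^{r}\ge c\Lambda^K\gamma k^\beta$, because $\eta(u)\ge\Lambda^K\gamma$, $u\le k$ and $m\ge k/2$. Hence $\mu\ell_T^r>2\gamma m_T^\beta$. \qed

\section{Proofs of Corollary \ref{cor:starts} and Theorem \ref{thm:binary}}

\begin{proof}[Proof of Corollary \ref{cor:starts}]
Recovery above $k^{r/2}$ is the last sentence of Theorem \ref{thm:upper}.

(i) Here $m=n$ and $u=k$, and the two terms of the maximum in \eqref{eq:star} contribute
\[
\gamma\,n^{(r-1)/2}/k^{r/2-1}\qquad\text{and}\qquad n^{(r-1)/2}(\sqrt k/\bar\ell)^{r-2}.
\]
The coordinates of $\HOM$ are $\operatorname{sign}(\nu\theta_i+\zeta_i)$, where $\nu=\lambda k^{-1/2}n^{-(r-1)/4}$ and the $\zeta_i$ are i.i.d.\ standard Gaussians. So w.h.p.\ $\ell=\Theta(k\min\{1,\nu\})+O(\sqrt{k\Lambda})$. If $k\ge\sqrt n$ and $\lambda\ge n^{r/4}$, then $\ell\ge c\sqrt k\,n^{1/4}$ and $\lambda^*\le C\gamma n^{r/4}$. If $\lambda\le n^{r/4}/\Lambda$, then $\bar\ell\le\sqrt k\,n^{1/4}$ and $\lambda^*\ge\lambda_{\rm ALG}$.

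(ii) W.h.p.\ $u\le2mk/n+C\Lambda$ and $\bar\ell\le C\sqrt{u\Lambda}$. The last term of \eqref{eq:star} contributes $\tilde\Omega(m^{(r-1)/2}(k/u)^{r/2})$, which is $\tilde\Omega(\min\{k^{r/2},n^{r/2}/\sqrt m\})$.

(iii) W.h.p.\ $m\sim2n/3$ and $u\sim2k/3$, so $\lambda^*\le C\gamma n^{(r-1)/2}$. Also $|\ell|\ge\sqrt u/\Lambda$ with probability $1-o(1)$, and the sign of $\ell$ is symmetric.

For smaller $\gamma$ use (b), which asks that $\lambda$ be above $n^{(r+1)/2}/k^{r/2}$. This is at most $n^{r/4}$ if $k\ge n^{1/2+1/r}$. It is at most $n^{(r-1)/2}$ if $r\ge3$ and $k^{r/2}\ge n^{(r-1)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
Give each coordinate one clock. Consider two ideal paths: one sets a ringing coordinate to $\theta_i$, and the other sets it to $0$. Each visits at most $n+1$ states and is independent of $W$. So w.h.p.\ all noise parts along them are at most $C\sqrt\Lambda(m_t+1)^{\beta-1}$, which is a small fraction of the penalty part.

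If $\mu\ge K\gamma$, apply Lemma \ref{lem:land}. If $\lambda\ge K\gamma\lambda_0$, then $\mu\ell^{r-1}\ge K\gamma m^{\beta-1}$. Along the first path $\ell_t^2/m_t$ never decreases, because $\ell_t\le m_t$. So the signal part, which is at least $\mu\ell_t^{r-1}$, decides every move on $\supp\theta$, and the penalty decides the others. Randomized greedy follows this path to $\theta$.

Along the second path, w.h.p.\ $\ell_t\le\min\{m_t,\,2\ell m_t/m+C\Lambda\}$ for all $t$. So every signal part is at most $r\mu(2\ell/\sqrt m+C\sqrt\Lambda)^{r-1}(m_t+1)^{\beta-1}$. Under the second hypothesis the penalty decides every move, and randomized greedy follows this path to zero.
\end{proof}

\section{Noise from Deleted Coordinates}

\subsection{Intuition}

Each greedy decision depends on one linear functional of $W$. If these functionals are well separated, then a small change of the Hamiltonian changes the law of the trajectory only a little. Separation comes from the regularizer. Between two decisions at coordinate $i$, some other coordinates are deleted. The entries of $W$ that link $i$ to them affect the first decision and not the second. If those coordinates have not tried to flip for a long time, these entries play almost no role in the decisions made at other coordinates.

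\subsection{Reductions}\label{sec:red}

For a move $\sigma\to\sigma'$ at coordinate $i$, define the \emph{move tensor}
\[
a=\frac{(\sigma')^{\otimes r}-\sigma^{\otimes r}}{\sigma_i'-\sigma_i}.
\]
Its entries lie in $[-1,1]$. It is supported on index tuples that contain $i$ and lie in $\supp\sigma\cup\{i\}$. On a tuple containing $i$ exactly once, it equals the product of the other coordinates of $\sigma$.

Let $\eps_i=\theta_iS_0(i)$ for $i\in U$. The model and the algorithm are invariant under signed permutations of the coordinates, and $\HOM$ is equivariant. Randomizing by such a map, we may assume the following. Given $S_0$, $\supp\theta$, $\ell$ and the entries of $\theta$ outside $U$, the vector $\eps$ is uniform subject to $\sum_i\eps_i=\ell$. We condition on these four objects.

The law of $\eps$ is that of i.i.d.\ signs with mean $\ell/u$, conditioned on an event of probability at least $1/(u+1)$. By Hoeffding's inequality, for fixed reals $x_i$,
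\begin{equation}\label{eq:hoef}
\PP\Big(\Big|\sum_{i\in U}x_i(\eps_i-\ell/u)\Big|\ge y\Big)\le2(u+1)\exp\Big(-\frac{y^2}{2\sum_ix_i^2}\Big).
\end{equation}

Next we write $W=W'+R$, where $W'$ is standard Gaussian and independent of $(\theta,S_0)$. For a noise-independent start, take $R=0$. For $\HOM$, let $E_i=n^{-(r-1)/4}e_i\otimes\mathrm{Id}^{\otimes(r-1)/2}$ and $\zeta_i=\ip W{E_i}$. The $E_i$ are orthonormal, and $S_0$ is a function of $(\theta,\zeta)$. Take an independent copy $\zeta'$ of $\zeta$ and set $R=\sum_i(\zeta_i-\zeta_i')E_i$. Then
\[
\ip R{\sigma^{\otimes r}}=n^{-(r-1)/4}\ip{\zeta-\zeta'}{\sigma}\,\|\sigma\|_0^{\beta-1},
\]
so w.h.p.\ every move tensor from every $\sigma$ satisfies
\begin{equation}\label{eq:R}
|\ip Ra|\le\Lambda n^{-1/2}(\|\sigma\|_0+1)^{\beta-1}.
\end{equation}
All bad events below are implicitly intersected with \eqref{eq:R}.

An entry of $W'$ is \emph{fresh} if its last two indices differ and its indices avoid a specified coordinate $i_0$. (If no $i_0$ is specified, ignore the second condition.) The \emph{side data} consist of $\theta$, $R$ and the entries of $W'$ that are not fresh. The $E_i$ vanish on fresh entries, so the fresh entries are independent of the side data.

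\subsection{Good clocks}

Fix one of the two constrained processes. For the mixed process, also condition on $\theta$. Let $V_t$ consist of the active coordinates and the passive $j\in\supp S_0$ with $\tau_j\ge t$. Then $\supp S_t\subseteq V_t$.

For a passive coordinate $i$, let $\delta_i$ be the smallest gap between its flip rings in $[0,T]$. For an active coordinate use all its rings. In both cases cap $\delta_i$ at $1$. Call $i$ \emph{exceptional} if $\delta_i<\Lambda^{6r+4}/M_t$ for some $t\le T$ with $i\in V_t$. Let $\cX_0$ be the set of exceptional coordinates.

Put $w=6\log\Lambda$ and $N_s=M_se^{-\min\{s,w\}}\ge\Lambda^{-6}M_s$. An \emph{anchor} is a passive $j\in\supp S_0$ with $\tau_j\le T+1$, with $\delta_j\ge\Lambda^{-2}$, and with no flip ring in $[\tau_j-w-1,\tau_j]$.

\begin{lem}\label{lem:clocks}
W.h.p.\ the following hold for all $s\le T$.
\begin{enumerate}
\item[(C1)] Each coordinate rings at most $C\Lambda$ times in $[0,T+1]$, and $|V_s|\asymp M_s$. At most $2ue^{-s}+C\Lambda$ coordinates of $U$ have $\tau_i\ge s$. The coordinates of $V_0$ ring at most $C(mt_*+\Lambda)$ times before $t_*$.
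\item[(C2)] For $\Lambda^{6r+4}/M_s\le\delta\le1$, at least $c\delta N_s$ anchors have $\tau_j\in(s,s+\delta)$. At most $CN_s$ anchors have $\tau_j\ge s-1$.
\item[(C3)] $|\cX_0|\le C\Lambda^{6r+6}$, and $\sum_{i\in V_s\setminus\cX_0}\delta_i^{-1}\le C\Lambda^2M_s$.
\end{enumerate}
For the erosion process, w.h.p.\ the following also hold.
\begin{enumerate}
\item[(C4)] Let $I\subseteq[0,T]$ be an interval and $x\in[1/n,n]$. The sum of $\min\{1,x/\delta_i\}$ over the $i\in U$ with a flip ring in $I$ is at most $C\Lambda^2(u|I|x+1)$.
\item[(C5)] Let $I\subseteq[0,t_*]$ be an interval. It contains at most $C(u|I|+\Lambda)$ first rings of coordinates of $U$, and at least $u|I|/2-C\Lambda$ of these are flip rings. At most $C(ut_*|I|+\Lambda)$ coordinates of $U$ have a later ring in $I$.
\end{enumerate}
\end{lem}

These are routine Chernoff bounds, proved in Section \ref{sec:deferred}. From now on we condition on clocks that satisfy them. For the erosion process this does not affect the law of $\eps$.

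\subsection{The decisions are well separated}

Fix a set $\cX\supseteq\cX_0$ that contains $i_0$, if one is specified. A \emph{query} is a ring in $[0,T]$, at a coordinate outside $\cX$, whose decision is greedy. The set of queries is determined by the clocks. A \emph{path} is any initial segment of a trajectory that obeys the rules for passive coordinates. Along a path, a query $q$ has a time $t_q$, a coordinate $i(q)$ and a move tensor $a_q$. Write $X^f$ for the restriction of a tensor $X$ to the fresh entries.

\begin{lem}\label{lem:gram}
Along any path, let $X=\sum_qc_qa_q$ with real $c_q$. Put $z_i=\max_{q:\,i(q)=i}|c_q|M_{t_q}^{\beta-1}$, and $z_i=0$ if $i$ has no query. Then
\[
\sum_i\delta_iz_i^2\le C\Lambda^{6r-1}\|X^f\|^2 .
\]
\end{lem}

\begin{proof}
Fix a query $q$ at coordinate $i$ and time $s$. Let $A_q\subseteq B_q$ be the sets of anchors other than $i_0$ with $\tau_j$ in $(s,s+\delta_i)$ and in $(s,s+1)$, respectively. By (C2), $|A_q|\ge c\delta_iN_s$ and $|B_q|\ge cN_s$. The anchors in $B_q$ have no ring in $[s-w,s]$, so $i\notin B_q$. Define the test tensor
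\[
P_q=\frac{S_s|_{A_q}}{|A_q|}\otimes\Big(\frac{S_s|_{B_q}}{|B_q|}\Big)^{\otimes(r-2)}\otimes e_i .
\]
It is supported on fresh entries with last index $i$, and the absolute values of its entries sum to one. Also $M_s^{\beta-1}\|P_q\|\le C\Lambda^{3r-3}\delta_i^{-1/2}$. The inner products $\ip{a_{q'}}{P_q}$ are as follows.
\begin{itemize}
\item If $i(q')=i$ and $t_{q'}\in[s-w,s]$, it equals $1$, because the anchors in $B_q$ are constant on that interval.
\item If $i(q')=i$ and $t_{q'}>s$, it equals $0$, because all of $A_q$ has been deleted by then.
\item If $i(q')=i$ and $t_{q'}<s-w$, it lies in $[-1,1]$.
\item If $i(q')=j\ne i$, it is at most $\mathbf 1\{j\in A_q\}/|A_q|+r\mathbf 1\{j\in B_q\}/|B_q|$ in absolute value. It can be nonzero only if $t_{q'}<s-w$.
\end{itemize}
For $t_{q'}<s-w$ we have $|c_{q'}|M_s^{\beta-1}\le e^{-w/2}z_{i(q')}=\Lambda^{-3}z_{i(q')}$. Each coordinate has at most $C\Lambda$ queries. Let $X_i$ be the part of $X^f$ with last index $i$. Pairing $X$ with $P_q$ gives
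\[
M_s^{\beta-1}\Big|\sum_{i(q')=i,\ t_{q'}\le s}c_{q'}\Big|\le C\Lambda^{3r-3}\delta_i^{-1/2}\|X_i\|+C\Lambda^{-2}\Big(z_i+\frac{\sum_{j\in A_q}z_j}{|A_q|}+\frac{\sum_{j\in B_q}z_j}{|B_q|}\Big).
\]
Each $c_q$ is a difference of two consecutive partial sums, and $M_s$ decreases in $s$. So $z_i$ is at most twice the maximum of the right side over the queries at $i$. Absorb the term in $z_i$, square, and apply Jensen's inequality to the two averages. Since anchors have $\delta_j\ge\Lambda^{-2}$, we obtain
\begin{equation}\label{eq:rec}
\delta_iz_i^2\le C\Lambda^{6r-6}\|X_i\|^2+C\Lambda^{-2}\sum_{q:\,i(q)=i}\frac1{N_{t_q}}\sum_{j\in B_q}\delta_jz_j^2 .
\end{equation}
An anchor $j$ lies in $B_q$ only if $t_q\in(\tau_j-1,\tau_j)$. By (C1) and (C2), this window contains at most $C\Lambda N_{t_q}$ queries at anchors, and at most $C\Lambda M_{t_q}\le C\Lambda^7N_{t_q}$ queries in total.

Let $Z=\sum_j\delta_jz_j^2$, summed over anchors. Summing \eqref{eq:rec} over anchors gives $Z\le C\Lambda^{6r-6}\|X^f\|^2+CZ/\Lambda$, so $Z\le C\Lambda^{6r-6}\|X^f\|^2$. Summing \eqref{eq:rec} over all coordinates now gives the bound $C\Lambda^{6r-6}\|X^f\|^2+C\Lambda^5Z$.
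\end{proof}

\subsection{Removing a term from the Hamiltonian}

Let $H_1$ be a function on the cube that is determined by the side data. For a query $q$ proposing $\sigma\to\sigma'$ at coordinate $i$, put $\Delta_q=(H_1(\sigma')-H_1(\sigma))/(\sigma_i'-\sigma_i)$. The \emph{cost} of a path is the sum, over the queries decided along it,
\[
\Xi=\sum_q\frac{\Delta_q^2}{\delta_{i(q)}M_{t_q}^{r-1}} .
\]
An \emph{advice string} $\omega$ prescribes all the unforced decisions in $[0,T]$ at coordinates of $\cX$. By (C1) there are at most $e^{C\Lambda|\cX|}$ advice strings. The \emph{reference process} $S^\omega$ follows $\omega$ on $\cX$ and is greedy for $H-H_1$ at the queries.

\begin{lem}\label{lem:transfer}
Let $\cE$ be a family of paths, determined by the side data, each of cost at most $x$. Then the constrained process $S$ satisfies
\[
\PP(S\text{ follows a path in }\cE)\le\exp\big(C\Lambda|\cX|+\Lambda^{6r+1}x\big)\max_\omega\PP(S^\omega\text{ follows a path in }\cE)^{1/2}.
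\]
\end{lem}

\begin{proof}
For some $\omega$, the process $S$ equals the process that follows $\omega$ on $\cX$ and is greedy for $H$ at the queries. Fix $\omega$ and the side data, and compare that process with $S^\omega$.

Let $y_q$ be the gain seen at query $q$, divided by $\sigma_i'-\sigma_i$. In both processes the path is the same function of $(y_q)$. In $S^\omega$ we have $y_q=\ip{W'}{a_q^f}+b_q$, and in the other process $y_q=\ip{W'}{a_q^f}+b_q+\Delta_q$. Here $a_q$, $b_q$ and $\Delta_q$ are determined by the earlier values of $y$.

Let $G$ be the Gram matrix of the $a_q^f$, which is invertible by Lemma \ref{lem:gram}. Given the earlier values, $y_q$ is Gaussian with the same variance in both processes. The two means differ by $s_q$ standard deviations, where $(s_q)$ is obtained by applying the inverse Cholesky factor of $G$ to $(\Delta_q)$. Along any path, Cauchy--Schwarz and (C1) give $(\sum_qc_q\Delta_q)^2\le C\Lambda\,\Xi\sum_i\delta_iz_i^2$. Hence, by Lemma \ref{lem:gram},
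\[
\sum_qs_q^2=\Delta^\top G^{-1}\Delta=\sup_{c\neq0}\frac{(\sum_qc_q\Delta_q)^2}{c^\top Gc}\le\Lambda^{6r+1}\,\Xi .
\]
Stop just before the first query that would raise the cost above $x$. The stopped likelihood ratio is $\exp(\sum_qs_qg_q-\frac12\sum_qs_q^2)$, with $s_q$ predictable and $g_q$ i.i.d.\ standard Gaussian under the reference law. Its second moment is at most $\exp(\Lambda^{6r+1}x)$. Apply Cauchy--Schwarz, average over the side data, and sum over $\omega$.
\end{proof}

By \eqref{eq:R}, (C1) and (C3), the term $\ip R{\sigma^{\otimes r}}$ has cost at most $C\Lambda^5$ along every path. The next lemma removes the signal as well.

\begin{lem}\label{lem:null}
Consider the erosion process. Let $I_p\subseteq[0,T]$ be at most $C\Lambda$ fixed intervals, and let $x_p\in[1/n,n]$. Let $\cE$ be a family of paths, determined by $\theta$, with the following property. Each flip proposed in $U$ along such a path lies in some $I_p$ and has squared signal part at most $x_pM_t^{r-1}$. Then there is a process $S'$ that is independent of $\eps$, obeys the passive rules, and satisfies
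\[
\PP(S\text{ follows a path in }\cE)\le\exp\Big(\Lambda^{6r+8}\Big(1+\sum_pu|I_p|x_p\Big)\Big)\PP(S'\text{ follows a path in }\cE)^{1/2}.
\]
\end{lem}

\begin{proof}
Take $H_1(\sigma)=\mu\ip\sigma\theta^r+\ip R{\sigma^{\otimes r}}$, so that every $S^\omega$ is independent of $\eps$. Form $\cX$ by adding to $\cX_0$ each $i\in U$ that has a flip ring in some $I_p$ with $\delta_i\le x_p$. Let $J=\sum_p(u|I_p|x_p+1)$. By (C4), we have added at most $C\Lambda^2J$ coordinates. By (C4) and (C1), the cost of a path in $\cE$ is at most $C\Lambda^5+C\Lambda^3J$. Apply Lemma \ref{lem:transfer}.
\end{proof}

\section{Proofs of Key Lemmas}\label{sec:key}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Fix $i_0$ and take $\cX=\cX_0\cup\{i_0\}$. Let $W^0$ be the restriction of $W'$ to the tuples containing $i_0$, and let $H_1(\sigma)=\ip{W^0+R}{\sigma^{\otimes r}}$. Then every reference process is independent of $W^0$.

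Let $a_0$ be the tensor of a fixed move at $i_0$ from $S_0$. Call a state \emph{bad} if some move at $i_0$ from it has a tensor $a$ with
\[
|\ip{W^0}{b}|>\Lambda^{3r+4}\|b\|\quad\text{for }b=a\text{ or }b=a-a_0 .
\]
By independence, a reference process visits a bad state with probability at most $\exp(-c\Lambda^{6r+8})$.

Next we bound the cost of $W^0$ along a reference trajectory. Given the trajectory, it is a nonnegative quadratic form in $W^0$. The tensor $a_q$ has at most $CM_{t_q}^{r-2}$ nonzero entries whose indices contain $i_0$, and all of them contain $i(q)$. By (C1) and (C3), the trace of the form is at most $\sum_qC/(\delta_{i(q)}M_{t_q})\le C\Lambda^4$.

Each entry of $W^0$ occurs in at most $C\Lambda$ queries, and $\delta_{i(q)}M_{t_q}\ge\Lambda^{6r+4}$. So the operator norm of the form is at most $C\Lambda^{-6r-3}$. By Gaussian concentration, the cost of $H_1$ exceeds $\Lambda^6$ with probability at most $\exp(-c\Lambda^{6r+9})$.

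Let $\cE$ consist of the paths of cost at most $\Lambda^6$ that either end in a bad state, or whose next query would raise the cost above $\Lambda^6$. If $S$ visits a bad state, it follows a path in $\cE$. By Lemma \ref{lem:transfer} this has probability at most $\exp(C\Lambda^{6r+7}-c\Lambda^{6r+8})$. Take a union bound over $i_0$.

Since $\ip{W'}a=\ip{W^0}a$ and $\|a\|\le C(m_t+1)^{\beta-1}$, the first claim follows using \eqref{eq:R}. For the second, at most $Cmt_*$ coordinates change before $t_*$, so $\|a-a_0\|\le C\sqrt{t_*}\,m^{\beta-1}$. Also, w.h.p.\ $|\ip{W'}{a_0}|\le C\sqrt\Lambda\,m^{\beta-1}$ for all $i_0$, because $W'$ is independent of $S_0$. As $\Lambda^{3r+4}\sqrt{t_*}\le1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weak}]
Let $I=\{t\in[0,T]:ue^{-t}\ge\Lambda\}$. Let $\cE$ consist of the paths that end at the first violation of the bound, at a time in $I$. On $I$ we have $u_t\le Cue^{-t}$. So along these paths each flip has signal part at most
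\[
C\Lambda^{(3r+5)(r-1)}\eta(\bar\ell)\,M_t^{\beta-1}\le(\bar\ell/u)\,M_t^{\beta-1}.
\]
Apply Lemma \ref{lem:null} with $x=\bar\ell^{\,2}/u^2$. Its prefactor is at most $\exp(2\Lambda^{6r+9}\bar\ell^{\,2}/u)$.

For the process $S'$, the overlap is $\sum_ix_i\eps_i$, where $x_i\in\{-1,0,1\}$ is independent of $\eps$ and $\sum_ix_i^2=u_t$. Its conditional mean is at most $\bar\ell\sqrt{u_t/u}$ in absolute value. By \eqref{eq:hoef} and a union bound over the rings, $S'$ violates the bound with probability at most $\exp(-c\Lambda^{6r+10}\bar\ell^{\,2}/u)$. Since $\bar\ell^{\,2}\ge u$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:strong}]
For each $j\ge0$ with $L_j:=2^j\ell<L$, put
\[
\eta_j=\eta(L_j),\qquad \kappa_j=\min\{1,\eta_j\},\qquad h_j=\frac{\Lambda L_j}{u\eta_j}.
\]
There are $O(\Lambda)$ such $j$. Since $\eta_j\le C_1\sqrt\Lambda$ and $L_j/\eta_j$ is nonincreasing, the hypotheses give
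\begin{equation}\label{eq:stage}
\sum_jh_j\le\frac{t_*}2,\qquad L_j\eta_j\ge\Lambda^{K/2-2},\qquad \frac\ell u=o(\kappa_j),\qquad \kappa_juh_j\ge c\sqrt\Lambda\,L_j .
\end{equation}
Also $L_j$ and $uh_j$ are $n^{\Omega(1)}$.

\emph{Stage $j$} starts at the first time $s_j$ with $\ell_t\ge L_j$. It ends when $\ell_t\ge2L_j$, when $\ell_t<L_j/2$, or at time $s_j+h_j$. It \emph{fails} unless it ends in the first way. It suffices to show that no stage fails.

Take a union bound over the first failing stage $j$, the times $s_1,\dots,s_j$, and the end time $s$ of stage $j$. Given the clocks, there are $e^{O(\Lambda^2)}$ choices. Fix one, put $I=(s_j,s]$, and consider only paths that agree with these choices. Write $\ell_s-\ell_{s_j}=F_1+F_2$, where $F_1$ comes from first rings and $F_2$ from later rings. We show that, except with probability $e^{-\Lambda^3}$,
\begin{equation}\label{eq:F}
F_1\ge c\kappa_ju|I|-L_j/8\qquad\text{and}\qquad|F_2|\le L_j/8 .
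\end{equation}
Then $\ell_s\ge3L_j/4$, and $\ell_s\ge2L_j$ if $|I|=h_j$. So the stage does not fail.

\textbf{Later rings.} During stage $p\le j$, every flip has squared signal part at most $C\eta_p^2M_t^{r-1}$. Apply Lemma \ref{lem:null} with $I_p=(s_p,s_p+h_p]$ and $x_p=C\eta_p^2$. These lie in $[1/n,n]$, since $\eta_0\ge u^{-1/2}$. We have $\sum_{p\le j}uh_p\eta_p^2\le2\Lambda L_j\eta_j$, so the prefactor is at most $\exp(C\Lambda^{6r+9}L_j\eta_j)$.

For the process $S'$ we have $F_2=\sum_ix_i\eps_i$, with $|x_i|\le2$ independent of $\eps$. By (C5), at most $C(ut_*h_j+\Lambda)$ of the $x_i$ are nonzero, so the conditional mean of $F_2$ is $o(L_j)$. By \eqref{eq:hoef}, $|F_2|>L_j/8$ has probability at most
\[
2(u+1)\exp\Big(-\frac{cL_j^2}{ut_*h_j+\Lambda}\Big)\le\exp\big(-c\Lambda^{6r+11}L_j\eta_j\big).
\]
For the last step we used that $ut_*h_j=n^{\Omega(1)}$. This bound beats the prefactor, and \eqref{eq:stage} gives the second half of \eqref{eq:F}.

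\textbf{First rings.} Apply Lemma \ref{lem:transfer} with $\cX=\cX_0$ and $H_1(\sigma)=\ip R{\sigma^{\otimes r}}$. The prefactor is $\exp(C\Lambda^{6r+7})$, and the reference process has noise $W'$ and keeps the signal. Now let the $\eps_i$ be i.i.d.\ with mean $\ell/u$, and run this process with $\ell_t:=\ell+\ip{S_t-S_0}\theta$ in place of the overlap. Conditioning on $\sum_i\eps_i=\ell$ restores the reference process, and multiplies probabilities by at most $u+1$. In the new process, $\eps_i$ is independent of $W'$ and of everything that happens before the first ring of $i$.

Consider the filtration generated by the values $\ip{W'}{a_q}$ at past queries and by the signs of the coordinates that have rung. Given it, $W'$ is a standard Gaussian on the orthogonal complement of the span of the past $a_q$, plus a known tensor $\hat W$ in that span. The quantity $\|\hat W\|^2$ is a sum of squares of i.i.d.\ standard Gaussian innovations. By (C1), it stays below $Cmt_*$ up to time $t_*$, except with probability $e^{-mt_*}$.

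Let $a$ be the tensor of a flip proposed at the first ring of $i\in U\setminus\cX_0$. No past query is at $i$, so $|\ip a{a_q}|\le Cm^{r-2}$ for all past $q$. For $X$ in their span, Cauchy--Schwarz, (C3) and Lemma \ref{lem:gram} give
\[
|\ip aX|\le C\Lambda m^{(r-3)/2}\sum_{i'}z_{i'}\le\Lambda^{3r+2}m^{(r-2)/2}\|X\| .
\]
Hence $\ip{W'}a$ is conditionally Gaussian with variance $\asymp m^{r-1}$, and its mean is at most $C\Lambda^{3r+2}\sqrt{t_*}\,m^{\beta-1}=o(m^{\beta-1})$ in absolute value.

Let $p_\pm$ be the conditional probability that the flip is accepted when $\eps_i=\pm1$. During stage $j$, the signal part is at least $c\eta_jm^{\beta-1}$ if $\eps_i=-1$, and at most $-c\eta_jm^{\beta-1}$ if $\eps_i=1$. So $p_--p_+\ge c\kappa_j$, and the conditional mean of the increment of $\ell_t$ is
\[
(p_--p_+)-\frac\ell u(p_-+p_+)\ge c\kappa_j .
\]
A first ring in $U$ that is a deletion has mean increment $-\ell/u=o(\kappa_j)$. Exceptional coordinates contribute $O(\Lambda^{6r+6})=o(L_j)$ in total. By (C5), the conditional means over $I$ therefore sum to at least $c\kappa_ju|I|-o(L_j)$.

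There are at most $Cuh_j$ increments, each bounded by $2$. By Azuma's inequality, a deviation of $L_j/10$ has probability at most
\[
\exp\big(-cL_j^2/(uh_j)\big)=\exp(-cL_j\eta_j/\Lambda)\le\exp(-\Lambda^{K/2-4}).
\]
For large $K$ this beats the prefactor and gives the first half of \eqref{eq:F}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:land}]
In this proof $m$ and $\ell$ refer to a state $\sigma$. For even $r$, replace $\theta$ by $-\theta$ if necessary so that $\ell\ge0$. Let $d$ be the Hamming distance from $\sigma$ to $\theta$, and let $d_1$ count the disagreements on $\supp\theta$. Call the $d$ moves $\sigma_i\to\theta_i$ \emph{corrections}. Let $B=\{i:0\ne\sigma_i\ne\theta_i\}$.

The sum of the tensors of $s$ moves from $\sigma$ at distinct coordinates has squared norm at most $Cs(m+1)^{r-1}$, since each entry occurs in at most $r$ of them. There are at most $(2n)^d$ states at distance $d$ and at most $(2n)^m$ states of sparsity $m$. Union bounds show that w.h.p.\ \eqref{eq:Wsmall} holds, all entries of $W$ are $O(\sqrt\Lambda)$, and for every $\sigma\ne0$:
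\begin{itemize}
\item the noise parts of the corrections sum to at least $-Cd\sqrt\Lambda\,m^{\beta-1}$;
\item the noise parts of the deletions in $B$ sum to at least $-C\sqrt\Lambda\,m^\beta$;
\item $|\ip W{\theta^{\otimes r}-\sigma^{\otimes r}}|\le Cd\sqrt\Lambda\,(m+k)^{\beta-1}$.
\end{itemize}
Let $\Gamma(\sigma)$ be the sum of the positive gains over all neighbors of $\sigma$.

Suppose $H(\sigma)>0$. Then $\mu\ell^r\ge0.9\gamma m^\beta$ and $1\le\ell\le m$. A correction outside $\supp\theta$ has penalty part at least $\gamma m^{\beta-1}$. A correction on $\supp\theta$ has signal part at least $g:=\mu\ell^r((1+1/\ell)^r-1)\ge\mu\ell^{r-1}$. By concavity of $y^{\beta/r}$, it loses at most
\[
\gamma m^\beta\big((1+1/m)^\beta-1\big)\le\frac{\beta}{0.9\,r}\,g\le\frac56g
\]
to the penalty. Summing over the corrections gives
\[
\Gamma(\sigma)\ge c\big(d_1\mu\ell^{r-1}+d\gamma m^{\beta-1}\big).
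\]
In particular, if $H^*=\max H$ is positive, it is attained at $\theta$. If $\ell\le k/2$, then $d_1\ge k/4\ge\ell/2$, so $\Gamma(\sigma)\ge c\mu\ell^r\ge cH(\sigma)$. If $\ell>k/2$, then $k-\ell\le2d_1$, $m-k\le d$ and the third noise bound give $\Gamma(\sigma)\ge c(H^*-H(\sigma))$. Thus for $d\ge1$,
\begin{equation}\label{eq:PL}
\Gamma(\sigma)\ge c\,\psi(H(\sigma)),\qquad\psi(h):=\gamma+\min\{|h|,H^*-h\}.
\end{equation}

If $\mu\ge K\gamma$, then \eqref{eq:PL} also holds when $H(\sigma)\le0$. For $\sigma=0$, a correct insertion gains at least $\gamma$. For $\sigma\ne0$ we must have $|B|\ge m/4$, since otherwise $\ell\ge m/2$ and $H(\sigma)>0$. Deletions in $B$ never lower the signal term. If $\ell<0$, at least $|\ell|$ of them raise it by at least $\mu|\ell|^{r-1}$ each. So $\Gamma(\sigma)\ge c\gamma m^\beta+\mu|\ell|^r\mathbf 1\{\ell<0\}\ge c(\gamma+|H(\sigma)|)$.

The range of $H$ has length at most $n^C\gamma$. Split it into $O(\Lambda)$ intervals, on each of which $\psi$ is within a constant factor of a number $x$ that is at least the length of the interval. While $H$ is in such an interval and the process is not absorbed, \eqref{eq:PL} shows that its increments, truncated at $x$, have drift at least $cx$. So from any state the time spent in the interval before absorption has mean $O(1)$. By the Markov property it has an exponential tail. As $H$ only increases, the total time is $O(\Lambda)$ w.h.p.
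\end{proof}

\section{Deferred Material}\label{sec:deferred}

\begin{proof}[Proof of Lemma \ref{lem:clocks}]
Every quantity in the lemma is a Poisson variable or a sum of independent bounded contributions, one from each coordinate. By Chernoff's bound, a Poisson variable or a sum of independent terms in $[0,1]$ is within a tenth of its mean, plus $C\Lambda$, except with probability $n^{-D-20}$. Uniformity follows by monotonicity, using a time grid of mesh $n^{-3}$ and dyadic values of $x$. It remains to estimate the means. Note that $T\le\Lambda$ and $M_T\ge\Lambda^{6r+5}$, and that $k\le CM_T$ for the mixed process.

The means in (C1) and (C5) are immediate, since $\PP(\tau_i\ge s)=e^{-s}$ and a coordinate rings before $t_*$ with probability at most $2t_*$.

For (C2), the density at $s\le T+1$ of the event that $j\in\supp S_0$ is an anchor with $\tau_j=s$ is at most $e^{-s-\min\{s,w+1\}}$. It is at least half of this if $j$ is passive for all values of the clocks, because $\delta_j<\Lambda^{-2}$ has conditional probability at most $T\Lambda^{-2}$. This settles the erosion process, and also the mixed process when $m\ge8k$. If $m<8k$, then $T\le\log8$. Since $\ell\le m/2$, at least $m/4$ coordinates of $\supp S_0$ differ from $\theta$. Each of them is an anchor with density at least $e^{-2(T+1)}$ on $[0,T+1]$. In all cases the means in (C2) are at least $c\Lambda^{6r-2}\gg\Lambda$.

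For (C3), the expected number of pairs of rings of one coordinate in $[0,T]$ at distance less than $y$ is at most $4Ty$. Hence $\PP(i\in V_s,\ \delta_i<y)\le C\Lambda y\,v_i(s)$ for $y\le1$, where $v_i(s)$ is $e^{-s}\mathbf 1\{i\in\supp S_0\}$, or $1$ if $i$ can be active. We have $\sum_iv_i(s)\le CM_s$. Summing over integer $s\le T$ gives $\mathbb E|\cX_0|\le C\Lambda^{6r+6}$. The terms of $\sum_{i\in V_s\setminus\cX_0}\delta_i^{-1}$ are at most $M_s\Lambda^{-6r-4}$. Integrating the tail bound shows that the mean of this sum is at most $C\Lambda^2M_s$.

For (C4), conditioning on the position of a flip ring in $I$ gives
\[
\PP(i\text{ has a flip ring in }I,\ \delta_i<y)\le|I|(T+2)y\qquad\text{for }y\le1.
\]
So each $i\in U$ contributes a mean of at most $C\Lambda|I|x(1+\log_+(1/x))\le C\Lambda^2|I|x$.
\end{proof}

\begin{thebibliography}{ADGM17}

\bibitem[ADGM17]{ADGM17} A. Anandkumar, Y. Deng, R. Ge and H. Mobahi. Homotopy analysis for tensor PCA. \emph{Conference on Learning Theory}, 2017.

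\bibitem[BGJ20]{BGJ20} G. Ben Arous, R. Gheissari and A. Jagannath. Algorithmic thresholds for tensor PCA. \emph{Annals of Probability}, 48, 2020.

\bibitem[Bol14]{Bol14} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics}, 325, 2014.

\bibitem[CSZ24]{CSZ24} Z. Chen, C. Sheehan and I. Zadik. On the low-temperature MCMC threshold: the cases of sparse tensor PCA, sparse regression, and a geometric rule. Preprint, 2024.

\bibitem[DS26a]{DS26a} A. Das and T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part I: Glauber dynamics. arXiv:2610.16705, 2026.

\bibitem[DS26b]{DS26b} A. Das and T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part II: Langevin dynamics. arXiv:2610.38206, 2026.

\bibitem[GJX23]{GJX23} R. Gheissari, A. Jagannath and Y. Xu. Finding planted cliques using gradient descent. arXiv:2311.07540, 2023.

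\bibitem[HHYC22]{HHYC22} J. Huang, D. Z. Huang, Q. Yang and G. Cheng. Power iteration for tensor PCA. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[LSTZ25]{LSTZ25} M. Lovig, C. Sheehan, K. Tsirkas and I. Zadik. Almost-optimal local-search methods for sparse tensor PCA. arXiv:2506.09959, 2025.

\bibitem[LZ22]{LZ22} Y. Luo and A. R. Zhang. Tensor clustering with planted structures: statistical optimality and computational limits. \emph{Annals of Statistics}, 50, 2022.

\bibitem[MR14]{MR14} A. Montanari and E. Richard. A statistical model for tensor PCA. \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem[SER18]{SER18} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221, 2018.

\end{thebibliography}

\end{document}
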